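# Self-training and near-sufficiency of mixed-model summary statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training tunes a genetic prediction model by splitting published summary statistics into pseudo-training and pseudo-validation parts. Its existing theory concerns the marginal statistics $X^\top y$. Biobanks commonly release mixed-model statistics instead, in which each chromosome is tested against the residual of a model fitted to all other chromosomes. We prove that these statistics are jointly close to Gaussian in Wasserstein distance, with the usual linkage disequilibrium (LD) covariance and an explicit effective sample size, *whatever measurable method produces the residuals*. We assume a linear model with Gaussian noise, a fixed number $L$ of independent chromosomes, and dimension proportional to sample size. Genotypes are either Gaussian or linear transforms of bounded independent variables; in the second case, effects and residuals must be delocalized. Given the LD matrix and consistent effective sample sizes, it follows that self-training does not overfit for any prediction algorithm.

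We also show that these statistics can be nearly sufficient. Take Gaussian genotypes, independent effects with bounded scaled fourth moments, bounded LD blocks, chromosomes of comparable size, and Bayesian residuals under the correct prior. The best summary-based predictor is then asymptotically within $O(L^{-1/2})$ of the best individual-level predictor, on average over the noise variance.

**Keywords:** Genetic prediction; Information inequalities; Leave-one-chromosome-out; Mixed models; Resampling; Summary statistics.

## 1 Introduction

Polygenic risk scores are usually built from the summary statistics of genome-wide association studies (GWAS), because individual records can rarely be shared. Resampling methods allow tuning to be done from the same statistics (Zhao et al., 2021, 2024). Su, Huang, Jin and Zhao (2025) developed a high-dimensional theory of this self-training. For estimators linear in $X^\top y$, they concluded that a pseudo-split and a real split of the cohort give the same limiting accuracy.

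Two questions separate that conclusion from practice. First, large studies often do not release $X^\top y$. Their software fits a whole-genome model and tests each chromosome against the residual left by the others (Yang et al., 2014; Loh et al., 2015; Mbatchou et al., 2021). Users treat these leave-one-chromosome-out (LOCO) statistics as marginal statistics from a larger cohort (Loh et al., 2018). Second, both sides of the comparison in Su et al. use predictors built from marginal statistics. The cost relative to the *best* use of individual-level data is a different quantity, and for marginal statistics it does not vanish.

Earlier results cover parts of the first question. The null calibration of a single chromosome follows by conditioning, as in the distilled conditional randomization test (Liu et al., 2022). Gaussian approximations are known for debiased versions of particular estimators, such as the Lasso (Celentano et al., 2023). Adding and subtracting noise splits an exactly Gaussian vector (Leiner et al., 2021), and Perry et al. (2026) extend this device to the scores of penalized M-estimators. A prediction algorithm, however, sees all chromosomes together. We know of no earlier theorem on the joint law of LOCO statistics for general residuals.

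This paper addresses both questions, for a linear model with Gaussian noise and $L$ independent chromosomes. First, we show that the joint law is within squared Wasserstein distance $o(n)$ of the standard Gaussian model for summary data, when $L$ is fixed and $p=O(n)$. For Gaussian genotypes the residuals are completely arbitrary. For bounded genotypes we need delocalized effects and residuals, but no smoothness. For Gaussian genotypes and smooth residuals, including those of the linear mixed model, the bound improves to $O(L^2\log n)$. Second, with known LD and consistent effective sample sizes, self-training validates any $e^{o(n)}$ prediction algorithms simultaneously. Third, for Gaussian genotypes and Bayesian residuals under the correct prior, we bound the information that the released statistics lose. Under the conditions of Section 4, the resulting loss in prediction vanishes as $L$ grows.

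Section 2 gives the model and the algorithm. Section 3 presents the Gaussian approximation and its consequence for self-training. Section 4 compares summary and individual-level data, and Section 5 discusses limitations. The supplementary material contains the proofs. We write $W_2$ for the quadratic Wasserstein distance, $\mathrm{KL}$ for relative entropy, and $I$ for mutual information, and we identify a random variable with its law inside $W_2$ and $\mathrm{KL}$. The letters $G$ and $\Gamma$ denote standard Gaussian arrays independent of everything else.

## 2 Self-training of mixed-model summary data

### 2.1 The model and data

The genotype matrix $X=(X_1,\dots,X_L)\in\mathbb R^{n\times p}$ has one block $X_c\in\mathbb R^{n\times p_c}$ per chromosome, and

$$
y=\sum_{c=1}^L X_c\beta_c+\epsilon,\qquad X_c=U_c\Sigma_c^{1/2},\qquad \epsilon\sim N(0,\sigma^2I_n).
$$

Here $U_1,\dots,U_L,\epsilon$ are independent, $\sigma>0$, and $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_L)$ is positive definite. Put $\theta_c=\Sigma_c^{1/2}\beta_c$. Until Section 4 the effects are deterministic with $\|\theta\|\le C_0$, where $C_0$ is a fixed constant.

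A *LOCO residual* is any nonzero measurable function $r_c=r_c(X_{-c},y)\in\mathbb R^n$ of the phenotype and the other chromosomes. The released scores are

$$
z_c=X_c^\top u_c,\qquad u_c=r_c/\|r_c\|.
$$

Marginal statistics correspond to $r_c=y$. The linear mixed model uses $r_c=V_c^{-1}y$, where $V_c$ is built from $X_{-c}X_{-c}^\top$. One may equally use the residual of a Lasso, a Bayesian mixture model or a neural network. The residual may also depend on $y$ only through a thresholded disease status. Randomized methods are covered by conditioning on their seeds.

We consider two genotype models.

**Condition 1.** The entries of the $U_c$ are independent $N(0,1)$ variables.

**Condition 2.** The entries of the $U_c$ are independent, identically distributed within each column, and bounded by $C_0$, with mean zero and variance one. As $n\to\infty$, the number $L$ is fixed, $p\le C_0n$, $\|\theta\|_\infty\to0$, and $\max_c\|u_c\|_\infty\to0$ in probability.

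The next condition is used only to obtain a better rate.

**Condition 3.** For each $y$, the map $U_{-c}\mapsto u_c$ is locally Lipschitz. Its derivative, from the Frobenius norm to the Euclidean norm, has norm at most $\Lambda_c(U_{-c},y)/\sqrt n$, where $\mathbb E\Lambda_c^4\le C_0$.

For example, let $r_c=y-X_{-c}\hat b$, where $\hat b$ minimizes

$$
\|y-X_{-c}b\|^2/2+n\lambda\|b\|^2/2+\mathrm{pen}(b).\tag{1}
$$

Here $\lambda>0$ is fixed, and the penalty is convex and minimized at zero. This includes the linear mixed model and the elastic net. Condition 3 then holds for Gaussian genotypes if $\|\Sigma\|_{\rm op}$ and $p/n$ are bounded (Section S.5).

Define

$$
a_c=u_c^\top\epsilon/\sigma^2 .
$$

We will see that $a_c^2$ is the effective sample size of chromosome $c$.

### 2.2 Model training and performance measures

The out-of-sample $R^2$ of a predictor $b\in\mathbb R^p$ is

$$
R^2(b)=\tau(b)^2/\mathrm{var}(y_1),\qquad \tau(b)=b^\top\Sigma\beta/\|b\|_\Sigma .
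$$

The study releases $z$ together with sample sizes $\hat n=(\hat n_1,\dots,\hat n_L)$, which may depend on all of its data.

**Condition 4.** Each $\hat n_c$ is an integer in $[n/C_0,\,C_0n]$, and $(\sqrt{\hat n_c}-a_c)/\sqrt n\to0$ in probability.

> **Algorithm 1: Self-training with LOCO statistics**
>
> *Input:* $z$, $\hat n$, $\Sigma$, a fixed $\alpha\in(0,1)$, and measurable prediction algorithms $f_1,\dots,f_K$.
>
> 1. Draw $h\sim N(0,I_p)$ and set
> $$z^{\rm tr}=\sqrt\alpha\,z+\sqrt{1-\alpha}\,\Sigma^{1/2}h,\qquad z^{\rm v}=\sqrt{1-\alpha}\,z-\sqrt\alpha\,\Sigma^{1/2}h.$$
> 2. Fit $b^{(j)}=f_j(z^{\rm tr},\hat n)$ for $j\le K$.
> 3. Score each fit by
> $$\hat\tau(b)=\frac1{\|b\|_\Sigma}\sum_{c=1}^L\frac{b_c^\top z_c^{\rm v}}{\sqrt{(1-\alpha)\hat n_c}}.$$
> 4. Return the fit $\hat b$ that maximizes $\hat\tau^2$.

We set $\tau(0)=\hat\tau(0)=0$. The $f_j$ may also use independent data, such as a reference panel or statistics from other ancestries. For $r_c=y$, step 1 is a rescaling of the split in Su et al. (2025), with $\|y\|^2\Sigma$ as the resampling covariance.

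### 2.3 One-chromosome intuition

Suppose that $\beta=0$ and Condition 1 holds. Given $(X_{-c},y)$, the vector $u_c$ is fixed, so $z_c\sim N(0,\Sigma_c)$ exactly. This argument does not extend to the joint law. The conditioning leaves every other $z_{c'}$ random, since $u_{c'}$ depends on $X_c$. No ordering of the chromosomes removes this circular dependence.

The dependence can be severe. Take $L=p$ blocks of one variant each, $\Sigma=I_p$, and

$$
r_c=y\prod_{c'\ne c}\mathrm{sign}(X_{c'}^\top y).
$$

Each $z_c$ is standard normal, yet all have the same sign. Projecting on the constant vector gives $W_2^2(z,N(0,I_p))\ge(2/\pi-o(1))p$. Calibration of each block is therefore not enough, and some restriction on $L$ is necessary. The situation resembles Levine's hat problem (Alon et al., 2023), in which players who cannot see their own hats can still correlate their successes.

## 3 Asymptotic results of self-training

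### 3.1 Joint Gaussian approximation

The following lemma limits the dependence that such a circular arrangement can create. It needs no distributional assumption beyond independence and an information bound for one matrix at a time.

**Lemma 3.1.** Let $A_1,\dots,A_L$ be independent random matrices with $n$ rows, let $\mathcal N\subset\mathbb R^n$ be finite, and let $\delta>0$. Suppose that

$$
I(R;\,A_c^\top R+\delta G)\le\kappa(d)\tag{2}
$$

for all $c$ and $d$, and every random $n\times d$ matrix $R$ that is independent of $A_c$ and has columns in $\mathcal N$. Let $u_c\in\mathcal N$ be any measurable function of $A_{-c}$, and put $Y_c=A_c^\top u_c+\delta G_c$. Then, for every integer $k\ge1$,

$$
\sum_{c=1}^L I(Y_c;Y_1,\dots,Y_{c-1})\le 2^L\left\{\frac{\log|\mathcal N|}{k}+\max_{0\le j<L}\frac{\kappa(k^j)}{k^j}\right\}.
$$

Our main theorem bounds

$$
\mathcal W=W_2^2\Big(\big(\Sigma_c^{-1/2}z_c-a_c\theta_c\big)_{c\le L},\;N(0,I_p)\Big).
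$$

**Theorem 3.2.** Let $r_1,\dots,r_L$ be arbitrary LOCO residuals.

(a) Under Condition 1, $\mathcal W\le C\,2^L n^{1-1/L}\log(2p)$ for all $n,p,L$.

(b) Under Condition 2, $\mathcal W=o(n)$.

(c) Under Conditions 1 and 3, $\mathcal W\le CL(L+p/n)\log(2p)$ for all $n,p,L$.

The constant $C$ depends only on $C_0$ and $\sigma$.

For fixed $L$ and $p=O(n)$, there is thus a single $g\sim N(0,I_p)$ such that

$$
z_c=a_c\Sigma_c\beta_c+\Sigma_c^{1/2}(g_c+\Delta_c),\qquad \sum_c\mathbb E\|\Delta_c\|^2=o(n).
$$

Up to $\Delta$, this is the standard model for summary data (Zhu and Stephens, 2017), with sample size $a_c^2$ on chromosome $c$.

*Proof sketch.* We divide the noise among the chromosomes and condition on each chromosome's noisy contribution to $y$. This fixes $y$ and keeps the chromosomes independent. For a Gaussian matrix $A$, the law of $A^\top R$ depends only on $R^\top R$, so $\kappa(d)$ is of order $d^2\log p$.

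To prove Lemma 3.1, we redraw the last chromosome $k$ times. Its own residual does not change, so its description length is shared among $k$ experiments. By induction, the scores of the remaining chromosomes reveal little about the redrawn genotypes. The last block is therefore almost independent of the rest. This reuse of one short message in many experiments is related to lower-bound arguments for simultaneous-message protocols (Babai et al., 2003). ∎

### 3.2 Self-training with general algorithms

**Theorem 3.3.** Suppose each $\hat n_c$ is an integer in $[n/C_0,C_0n]$. For arbitrary LOCO residuals and arbitrary $f_1,\dots,f_K$, Algorithm 1 satisfies

$$
\mathbb E\max_{j\le K}\{\hat\tau(b^{(j)})-\tau(b^{(j)})\}^2\le\frac Cn\Big\{\log(2K)+L\log(2n)+\mathcal W+\max_c\mathbb E(\sqrt{\hat n_c}-a_c)^2\Big\},
$$

where $C$ depends only on $C_0$ and $\alpha$.

Suppose further that Condition 4 holds and $\log K=o(n)$. Assume either Condition 2, or Condition 1 with $L$ fixed and $\log p=o(n^{1/L})$. Then the right side tends to zero, and

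$$
\max_{j\le K}R^2(b^{(j)})-R^2(\hat b)\to0\quad\text{in probability}.
$$

The prediction algorithms need not be linear, continuous or stable. The passage from an information bound to a bound on overfitting follows the approach of Russo and Zou (2016).

The effective sample size involves the unobserved noise, but the study can estimate it.

**Proposition 3.4.** Assume Condition 1 or 2. Suppose that $\mathbb E\|r_c\|^2=O(n)$ and $\mathbb P(\|r_c\|^2\ge n/C_0)\to1$.

(i) If $r_c$ is $C_0$-Lipschitz in $y$, then $a_c=\mathrm{div}_y\,r_c/\|r_c\|+O_p(1)$.

(ii) Let $r_c=y-\hat y$, where the individuals are divided into a fixed number of folds and each fold is predicted without using its own phenotypes. Then $a_c=n/\|r_c\|+O_p(1)$.

Whenever these estimates are positive and of order $\sqrt n$, squaring, rounding and clipping them gives Condition 4. For the linear mixed model, $\hat n_c\approx(\mathrm{tr}\,V_c^{-1})^2/\|V_c^{-1}y\|^2$. In case (ii), $\hat n_c$ is $n$ divided by the out-of-fold mean squared error. A predictor that explains a fraction $R^2$ of a standardized trait therefore raises the sample size to $n/(1-R^2)$.

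**Remark 3.5.** The residuals may depend on a tuning parameter chosen from a grid of $m$ values using all chromosomes. For each grid value $\lambda$, couple the error vector optimally with a Gaussian vector $g^\lambda$. The selected vector $g^{\hat\lambda}$ has density at most $m$ relative to $N(0,I_p)$. Fact (F1) in Section S.1 then gives $\mathcal W\le2\sum_\lambda\mathcal W_\lambda+4\log m$.

## 4 Comparison with individual-level data

We now ask how much the released statistics lose. Assume Condition 1. Let $\beta_1,\dots,\beta_L$ be independent of each other and of $(X,\epsilon)$, with priors $\pi_c$ that have finite fourth moments. Write

$$
s_c=\|\theta_c\|^2,\qquad t_c=\mathbb Es_c,\qquad \omega_c^2=\mathrm{var}(s_c).
$$

Suppose the study releases $z_c$ and $\lambda_c=\|r_c\|^2$. A user who treats $z_c$ as a marginal statistic with sample size $\lambda_c$ obtains the posterior

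$$
\Pi_c(db)\propto\exp\big\{\sqrt{\lambda_c}\,z_c^\top b-\lambda_c\|b\|_{\Sigma_c}^2/2\big\}\,\pi_c(db).
$$

This is the posterior used by LDpred (Vilhjálmsson et al., 2015). We compare it with the exact individual-level posterior $P_c$ of $\beta_c$ given $(X,y)$, through

$$
D(\sigma^2)=\sum_{c=1}^L\mathbb E\,\mathrm{KL}(P_c\,\|\,\Pi_c).
$$

**Theorem 4.1.** In this setting, the following hold for all $n$, $p$, $L$ and $\Sigma$.

(i) Let $r_c=\mathbb E[\epsilon\mid X_{-c},y]/\sigma^2$. For $0<a<b$,

$$
\frac1n\int_a^bD(\sigma^2)\,d\sigma^2\le\frac1{2a}\sum_ct_c^2+3\log(b/a)\sum_c\omega_c .
$$

(ii) Let the effects be centered Gaussian, and let $r_c=V_c^{-1}y$ with $V_c=\mathrm{Cov}(y\mid X_{-c})$. For every $\sigma^2$,

$$
\frac1nD(\sigma^2)\le\frac1{2\sigma^4}\sum_c(t_c^2+\omega_c^2).
$$

When $s_c$ is constant, the residual in (i) is proportional to $y-X_{-c}\mathbb E[\beta_{-c}\mid X_{-c},y]$. This is the residual that BOLT-LMM approximates (Loh et al., 2015). The theorem can be read as a chromosome-level form of the cavity method, whose predictions for i.i.d. designs were proved by Reeves and Pfister (2019) and Barbier et al. (2019). Our proof does not use those results.

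Let $\mathrm{Gap}$ be the smallest prediction error $\mathbb E\|\hat\beta-\beta\|_\Sigma^2$ among functions of $(z_c,\lambda_c)_{c\le L}$, minus the smallest among functions of $(X,y)$.

**Corollary 4.2.** (i) Suppose $\Sigma$ is block diagonal, effects in different LD blocks $B$ are independent, and $\sum_B\mathbb E\|\theta_B\|^4\le C_0/p$. Then $\mathrm{Gap}\le6(C_0D/p)^{1/2}$.

(ii) Suppose the effects are Gaussian with $\mathrm{Cov}(\theta_c)\preceq(C_0/p)I$. Then $\mathrm{Gap}\le2C_0D/p$ for any LD.

To read these bounds, take centered i.i.d. effects with $\mathbb E\beta_j^4=O(p^{-2})$. Let $\|\Sigma\|_{\rm op}$ be bounded, $p_c=O(p/L)$, and $p/n\to\gamma\in(0,\infty)$. Then $\sum_ct_c^2=O(1/L)$ and $\sum_c\omega_c=O(\sqrt{L/p})$. With LD blocks of bounded size, the gap is asymptotically $O(L^{-1/2})$ on average over $\sigma^2\in[a,b]$. With Gaussian effects it is $O(1/L)$ at every noise level, and no blocks are needed.

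Marginal statistics behave differently. Take $\Sigma=I_p$, Gaussian effects, unit phenotypic variance and heritability $h^2$. Their limiting error is $h^2/(1+h^2/\gamma)$. The individual-level limit $e$ solves $e=h^2/[1+h^2/\{\gamma(\sigma^2+e)\}]$ and is strictly smaller, whatever $L$ is (Daetwyler et al., 2008; Dobriban and Wager, 2018).

## 5 Discussion

Under our assumptions, a study may use any model to form its LOCO residuals, and a user may self-train any algorithm on the result. The user needs only the LD matrix and the effective sample sizes. When the study uses the correct Bayesian model, its $p+L$ released numbers retain nearly all the predictive value of the individual records, in the sense of Section 4.

There are several limitations. Independence of chromosomes excludes population structure and close relatives. Algorithm 1 uses the population LD matrix. The rate in Theorem 3.2(a) is not numerically useful at $L=22$, and we do not know whether polynomial dependence on $L$ is possible without smoothness. Theorem 4.1 needs Gaussian genotypes and the correct prior, and its general form averages over the noise variance. Finally, production software approximates the LOCO scheme in ways that we have not analyzed, and we report no numerical experiments.

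# Supplementary material

## S.1 Preliminary results

We use the chain rule, data processing, and the following standard facts.

**(F1)** If $Q$ is Gaussian with covariance at most $vI$, then $W_2^2(P,Q)\le2v\,\mathrm{KL}(P\|Q)$ (Talagrand, 1996). The same bound therefore holds for the squared distance between the means.

**(F2)** $\mathrm{KL}(V+\delta G\,\|\,V'+\delta G)\le W_2^2(V,V')/(2\delta^2)$, by joint convexity of relative entropy.

**(F3)** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F4)** If $Q$ is a product of $q$ laws, then $P$ and $Q$ can be coupled to differ in at most $\{q\,\mathrm{KL}(P\|Q)/2\}^{1/2}$ coordinates on average (Marton, 1986).

**(F5)** If $Y$ is centered and $\mathbb E[Y\varphi(Y)]=\mathbb E[S(Y)\nabla\varphi(Y)]$ for all smooth test functions $\varphi$, then $W_2^2(Y,N(0,I))\le\mathbb E\|S(Y)-I\|_F^2$ (Ledoux et al., 2015).

**(F6)** For square-integrable $V$, the derivative in $v$ of the entropy of $V+\sqrt vG$ is half its Fisher information. This Fisher information is nonincreasing in $v$ (de Bruijn's identity; Cover and Thomas, 2006).

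**(F7)** For positive semidefinite matrices, $\|S^{1/2}-S'^{1/2}\|_F^2$ is at most the trace norm of $S-S'$ (Powers and Størmer, 1970).

**Lemma S.1.** Let $x$ have independent entries with mean zero and variance one, bounded by $C_0$. Let $w=\theta^\top x+\xi$, where $\xi\sim N(0,\varsigma^2)$ is independent of $x$ and $\varsigma>0$ is fixed. If $\|\theta\|\le C_0$ and $\|\theta\|_\infty\to0$, then

$$
\mathrm{KL}\big(\mathrm{Law}(x\mid w)\,\|\,\mathrm{Law}(x)\big)\le C(1+w^2),\qquad \mathbb E\Big\|\mathbb E[x\mid w]-\frac{\theta w}{\mathrm{var}(w)}\Big\|^2\to0.
$$

*Proof.* Let $\phi$ and $f$ be the densities of $\xi$ and $w$. The conditional law of $x$ has density at most $\phi(0)/f(w)$ relative to its marginal law. Jensen's inequality gives

$$
\log\{\phi(0)/f(w)\}\le(w^2+\|\theta\|^2)/(2\varsigma^2),
$$

which proves the first claim. Hoeffding's lemma and (F3) then give $\|\mathbb E[x\mid w]\|^2\le C(1+w^2)$.

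A Taylor expansion in $x_j$ shows that, uniformly in $t$ and $j$,

$$
f(t)\,\mathbb E[x_j\mid w=t]=\mathbb E[x_j\phi(t-\theta^\top x)]=-\theta_jf'(t)+O(\theta_j^2).
$$

By Lindeberg replacement, $f$ and $f'$ differ uniformly by $O(\sum_j|\theta_j|^3)=o(1)$ from the $N(0,\mathrm{var}(w))$ density and its derivative. Since $\sum_j\theta_j^4\to0$, the norm in the second claim tends to zero uniformly for bounded $w$. Its square is at most $C(1+w^2)$, and $\mathbb Ew^4$ is bounded. The claim follows. ∎

## S.2 Proof of Lemma 3.1

We prove a more general statement by induction. Let $M$ be any random element independent of $(A_1,\dots,A_\ell)$. For $c\le\ell$, let $R_c$ be an $n\times d$ matrix with columns in $\mathcal N$, determined by $M$ and $(A_{c'})_{c'\le\ell,\,c'\ne c}$. Put $Y_c=A_c^\top R_c+\delta G_c$.

Let $T_\ell(d)$ be the supremum of $\sum_{c\le\ell}I(Y_c;M,Y_{<c})$ over all such arrangements, with $T_0=0$. By the chain rule,

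$$
I(M;Y_1,\dots,Y_\ell)\le T_\ell(d).\tag{S1}
$$

With $H=\log|\mathcal N|$, we claim that

$$
T_\ell(d)\le T_{\ell-1}(d)+\kappa(d)+\frac{T_{\ell-1}(kd)+dH}{k}.\tag{S2}
$$

The terms with $c<\ell$ sum to at most $T_{\ell-1}(d)$, as is seen by enlarging $M$ to $(M,A_\ell)$. It remains to bound $I(Y_\ell;M,Y_{<\ell})$.

Keep $M$ and $A_{<\ell}$, and draw independent copies $A^1,\dots,A^k$ of $A_\ell$. Using $A^j$ and fresh Gaussian noise, compute the last output $Y_\ell^j$ and the other outputs $O^j=(Y_c^j)_{c<\ell}$. The matrix $R_\ell$ does not depend on $A_\ell$, so it is the same for every $j$. For each $j$,

$$
I(Y_\ell;M,Y_{<\ell})=I(Y_\ell^j;M,O^j)\le I(Y_\ell^j;M,O^{<j})+I(Y_\ell^j;O^j\mid M,O^{<j}).
$$

The copy $A^j$ is independent of $(M,O^{<j},R_\ell)$. Hence $(M,O^{<j})\to R_\ell\to Y_\ell^j$ is a Markov chain, and the first term is at most $\kappa(d)$ by (2).

Write $\mathbf A=(A^1,\dots,A^k)$. The output $Y_\ell^j$ is a function of $(\mathbf A,R_\ell)$ and independent noise. The second term is therefore at most $I(\mathbf A,R_\ell;O^j\mid M,O^{<j})$. The sum of these bounds over $j$ is

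$$
I(\mathbf A,R_\ell;O^1,\dots,O^k\mid M)\le I(M,\mathbf A;O^1,\dots,O^k)+dH.
$$

The collection $(O^1,\dots,O^k)$ is the output of an arrangement with $\ell-1$ matrices, $kd$ columns each, and $(M,\mathbf A)$ in place of $M$. By (S1), the last mutual information is at most $T_{\ell-1}(kd)$. Averaging over $j$ proves (S2).

Let $E$ be the expression in braces in the lemma, and put $\iota_\ell(j)=T_\ell(k^j)/k^j$. For $j<L$, (S2) gives

$$
\iota_\ell(j)\le\iota_{\ell-1}(j)+\iota_{\ell-1}(j+1)+E.
$$

By induction, $\iota_\ell(j)\le(2^\ell-1)E$ for $j\le L-\ell$. Take $\ell=L$ and $j=0$. ∎

## S.3 Proof of Theorem 3.2

**Part I: Removing the phenotype.** Write $\epsilon=\sum_c\epsilon_c$ with independent $\epsilon_c\sim N(0,\sigma^2I_n/L)$. Set

$$
w_c=U_c\theta_c+\epsilon_c,\qquad v_c=\|\theta_c\|^2+\sigma^2/L,\qquad A_c=U_c-\mathbb E[U_c\mid\mathcal G],
$$

where $\mathcal G$ is generated by $w_1,\dots,w_L$. Given $\mathcal G$, the phenotype $y=\sum_cw_c$ is fixed, so $u_c$ is a function of $A_{-c}$. The matrices $A_c$ are conditionally independent, with independent centered rows. With $\nu_c=w_c/v_c-\epsilon/\sigma^2$,

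$$
U_c^\top u_c-a_c\theta_c-A_c^\top u_c=\big(\mathbb E[U_c\mid\mathcal G]-w_c\theta_c^\top/v_c\big)^\top u_c+\theta_c\,u_c^\top\nu_c.\tag{S3}
$$

Put $e_c=U_c\theta_c+\epsilon$. Then $u_c$ is a function of $(U_{-c},e_c)$, and $U_{-c}$ is independent of $(\nu_c,e_c)$.

Under Condition 1, the first term on the right of (S3) vanishes. Also $\nu_c$ is uncorrelated with $e_c$, hence independent of $u_c$. The second term therefore has mean square at most $\|\theta_c\|^2(2/v_c+2/\sigma^2)\le C$.

In this case the rows of $A_c$ are $N(0,I-\theta_c\theta_c^\top/v_c)$. We multiply $A_c$ on the right by the inverse square root of this covariance and keep its name. It is now standard Gaussian given $\mathcal G$, and $A_c^\top u_c$ has changed by at most one in mean square.

Under Condition 2, the first term of (S3) has mean square $o(n)$, by Cauchy–Schwarz and Lemma S.1. Apply that lemma also to the entries of $e_c$, and use $\mathbb E[\epsilon_c\mid e_c]=\mathbb E[\epsilon\mid e_c]/L$. The conditional means of $w_{ci}/v_c$ and $\epsilon_i/\sigma^2$ given $e_{ci}$ then both equal $e_{ci}/(\|\theta_c\|^2+\sigma^2)$, up to $o(1)$ in $L^2$. The pairs $(\nu_{ci},e_{ci})$ are i.i.d., so

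$$
\mathbb E(u_c^\top\nu_c)^2\le n\,\mathbb E\big(\mathbb E[\nu_{c1}\mid e_{c1}]\big)^2+\mathbb E\max_i\mathrm{var}(\nu_{ci}\mid e_{ci})=o(n).
$$

Here the last term is $O(\sqrt n)$, because $\nu_{c1}$ has a bounded fourth moment.

In both cases it suffices to bound $W_2^2(\zeta,N(0,I_p))$, where $\zeta=(A_c^\top u_c)_{c\le L}$.

**Part II: A general bound and claim (a).** Under Condition 1, let $\mathcal U$ be the unit sphere. Under Condition 2, let $\mathcal U$ be the set of unit vectors with $\|u\|_\infty\le\eta_n$. We choose $\eta_n\to0$ slowly enough that $q_n=\max_c\mathbb P(u_c\notin\mathcal U)\to0$.

Fix $\delta\in(0,1]$ and a $\delta$-net $\mathcal N\subset\mathcal U$ with $\log|\mathcal N|\le n\log(3/\delta)$. Let $\tilde u_c$ be a point of $\mathcal N$ nearest to $u_c$, and put $Y_c=A_c^\top\tilde u_c+\delta G_c$. Since $A_c$ is conditionally independent of $u_c$ and has independent centered rows,

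$$
\mathbb E\|\zeta-Y\|^2\le Cp(\delta^2+q_n).
$$

We now work conditionally on $\mathcal G$. Define

$$
\psi(d)=\max_c\max_{R\in\mathcal N^d}W_2^2(A_c^\top R,\Gamma^\top R),
$$

where $\Gamma$ has the shape of $A_c$.

To verify (2), partition $\mathcal N^d$ into at most $(3p/\delta^2)^{d^2}$ classes, within which each entry of $R^\top R$ varies by at most $\delta^2/p$. Choose a representative $R'$ of each class. By (F7), $W_2^2(\Gamma^\top R,\Gamma^\top R')\le d^2\delta^2$ for $R$ in the class of $R'$. Let $Q$ be the uniform mixture of the laws of $\Gamma^\top R'+\delta G$. By (F2), for every $R$,

$$
\mathrm{KL}(A_c^\top R+\delta G\,\|\,Q)\le d^2\log(3p/\delta^2)+d^2+\psi(d)/\delta^2.
$$

Hence (2) holds with $\kappa(d)=d^2\log(9p/\delta^2)+\psi(d)/\delta^2$.

The chain rule gives

$$
\mathrm{KL}\big(Y\,\|\,N(0,(1+\delta^2)I_p)\big)=\sum_cI(Y_c;Y_{<c})+\sum_c\mathrm{KL}\big(Y_c\,\|\,N(0,(1+\delta^2)I_{p_c})\big).
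$$

Lemma 3.1 bounds the first sum. Each term of the second is at most $\psi(1)/(2\delta^2)$, by convexity and (F2). Apply (F1) and average over $\mathcal G$ to obtain

$$
W_2^2(\zeta,N(0,I_p))\le Cp(\delta^2+q_n)+C2^L\Big\{\frac{n\log(3/\delta)}k+k^{L-1}\log\frac{9p}{\delta^2}+\frac1{\delta^2}\sum_{j<L}\mathbb E\psi(k^j)\Big\}.\tag{S4}
$$

Under Condition 1, $\psi=0$ and $q_n=0$. The choices $\delta^2=1/p$ and $k=\lfloor n^{1/L}\rfloor$ prove (a).

**Part III: Claim (b).** We show that $\mathbb E\psi(d)=o(n)$ for each fixed $d$. Given $\mathcal G$, use (F4) and Lemma S.1 to couple each row $x_i$ of $U_c$ with a row $x_i'$ that has the unconditional law. Do this independently over $i$. Then

$$
\mathbb E[\|x_i-x_i'\|^2\mid\mathcal G]\le C\sqrt p\,(1+|w_{ci}|).
$$

Let $U'$ have rows $x_i'$. The rows of $A_c-U'$ are conditionally independent and centered. For every $R\in\mathcal N^d$, therefore,

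$$
\mathbb E[\|(A_c-U')^\top R\|_F^2\mid\mathcal G]\le Cd\sqrt p\,(1+\max_i|w_{ci}|).
$$

The $w_{ci}$ are sub-Gaussian, so the right side has expectation $O(\sqrt{p\log n})$.

The rows of $U'^\top R$ are independent. Each is a sum of independent centered vectors in $\mathbb R^d$ of length at most $C_0\sqrt d\,\eta_n$, with total covariance $R^\top R$. Along any sequence on which this covariance converges, Lindeberg's theorem gives convergence in law to the Gaussian. Second moments converge too, so the convergence holds in $W_2$. By compactness it is uniform over rows and over $R$. Thus $W_2^2(U'^\top R,\Gamma^\top R)=o(p)$ uniformly, and $\mathbb E\psi(d)=o(n)$.

Divide (S4) by $n$. Let $n\to\infty$, then $k\to\infty$, then $\delta\to0$. This proves (b).

**Part IV: Claim (c).** Take $\delta^2=1/p$, and now set $Y=\zeta+\delta G$. Let $\partial u_c$ be the derivative of $u_c$ in $A_{-c}$, with $\mathcal G$ fixed. The map $A_{-c}\mapsto U_{-c}$ is a contraction, so $\|\partial u_c\|_{\rm op}\le\Lambda_c/\sqrt n$. Define the $n\times p$ matrix $J_c(u)$ by

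$$
J_c(u)x=\partial u_c\big[(u_{c'}x_{c'}^\top)_{c'\ne c}\big].
$$

With the derivative held fixed, this matrix is linear in $u=(u_1,\dots,u_L)$. Its operator norm is at most $\Lambda_c\max_{c'}\|u_{c'}\|/\sqrt n$.

Moving $A_{c'}$ in the direction $u_{c'}x_{c'}^\top$ leaves $u_{c'}$ unchanged and moves $\zeta_{c'}$ by $x_{c'}$. Gaussian integration by parts therefore gives

$$
\mathbb E[Y\varphi(Y)]=\mathbb E\big[\{(1+\delta^2)I+S^\top\}\nabla\varphi(Y)\big],
$$

where the $c$th block row of $S$ is $A_c^\top J_c(u)$. By (F5), applied to $Y/\sqrt{1+\delta^2}$,

$$
W_2^2(\zeta,N(0,I_p))\le C+C\,\mathbb E\|\mathbb E[S\mid Y]\|_F^2 .
$$

Replacing $J_c(u)$ by $J_c(\tilde u)$ changes $S$ by at most $\sum_cp_c\delta^2\mathbb E\Lambda_c^2\le C$ in mean square.

Let $\mathcal H_c$ be generated by $(\mathcal G,A_{-c})$, and let $\mathcal F_c$ be generated by $(\mathcal H_c,\tilde u,Y)$. The matrix $J_c(\tilde u)$ is $\mathcal F_c$-measurable. By Jensen's inequality, block $c$ contributes at most

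$$
n^{-1}\,\mathbb E\big[\Lambda_c^2\,\|\mathbb E[A_c\mid\mathcal F_c]\|_F^2\big].
$$

Given $\mathcal H_c$, the matrix $A_c$ is standard Gaussian. By (F1), the conditional mean of $\|\mathbb E[A_c\mid\mathcal F_c]\|_F^2$ is at most twice the conditional information between $A_c$ and $(\tilde u,Y)$. Counting the values of $\tilde u$ and using the capacity of the Gaussian channel for $Y$, we bound this by

$$
2Ln\log(3\sqrt p)+p\log\big(1+\mathbb E[\|\zeta\|^2\mid\mathcal H_c]\big).
$$

Since $\mathbb E\|\zeta\|^2=p$, the last logarithm has $L^2$ norm at most $C\log(2p)$. The variable $\Lambda_c$ is $\mathcal H_c$-measurable. By Cauchy–Schwarz, each block therefore contributes at most $C(L+p/n)\log(2p)$. Summing over $c$ proves (c). ∎

## S.4 Proof of Theorem 3.3

Let $Z$, $Z^{\rm tr}$ and $Z^{\rm v}$ be $z$, $z^{\rm tr}$ and $z^{\rm v}$ multiplied by $\Sigma^{-1/2}$. Put $\mu=(\sqrt{\hat n_c}\,\theta_c)_{c\le L}$. Take an optimal coupling in the definition of $\mathcal W$, independent of $h$. It gives $Z=\mu+g+\Delta$, with $g\sim N(0,I_p)$ and

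$$
\mathbb E\|\Delta\|^2\le2\mathcal W+2C_0^2\max_c\mathbb E(\sqrt{\hat n_c}-a_c)^2.
$$

Let $P$ be the law of $(\hat n,g,Z^{\rm tr})$. Let $Q$ be the law obtained by making $g$ independent of $\hat n$ and setting $\Delta=0$. The chain rule and (F2) give

$$
\mathrm{KL}(P\|Q)\le I(\hat n;g)+\frac{\alpha\,\mathbb E\|\Delta\|^2}{2(1-\alpha)},\qquad I(\hat n;g)\le L\log(C_0n).
$$

Define $B=\{g-\sqrt\alpha(Z^{\rm tr}-\sqrt\alpha\mu)\}/\sqrt{1-\alpha}$. Under $Q$, we have $B=\sqrt{1-\alpha}\,g-\sqrt\alpha\,h$, which is standard Gaussian and independent of $(\hat n,Z^{\rm tr})$. In the actual experiment,

$$
Z^{\rm v}=\sqrt{1-\alpha}\,\mu+B+\Delta/\sqrt{1-\alpha}.
$$

Let $x^{(j)}$ have blocks $\Sigma_c^{1/2}b_c^{(j)}/(\sqrt{\hat n_c}\,\|b^{(j)}\|_\Sigma)$, with $x^{(j)}=0$ if $b^{(j)}=0$. It is a function of $(\hat n,Z^{\rm tr})$, and $\|x^{(j)}\|^2\le C_0/n$. Moreover,

$$
\hat\tau(b^{(j)})-\tau(b^{(j)})=\frac{\langle x^{(j)},B\rangle}{\sqrt{1-\alpha}}+\frac{\langle x^{(j)},\Delta\rangle}{1-\alpha}.
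$$

For $F=n\max_j\langle x^{(j)},B\rangle^2/(4C_0)$ we have $\mathbb E_Qe^F\le\sqrt2K$. Apply (F3) to the first term and Cauchy–Schwarz to the second. This proves the inequality.

Since $|a_c|\le\|\epsilon\|/\sigma^2$, Condition 4 and uniform integrability give $\mathbb E(\sqrt{\hat n_c}-a_c)^2=o(n)$. Theorem 3.2 gives $\mathcal W=o(n)$. Finally, $|\tau|\le C_0$, so $\hat\tau^2-\tau^2\to0$ in probability, uniformly over the $K$ fits. The claim about $\hat b$ follows. ∎

## S.5 Proof of Proposition 3.4 and verification of Condition 3

For Lipschitz $f$ and standard Gaussian $G$, the second-order Stein formula (Bellec and Zhang, 2021) gives

$$
\mathbb E\{G^\top f(G)-\mathrm{div}f(G)\}^2\le\mathbb E\|f(G)\|^2+\mathbb E\|\nabla f(G)\|_F^2.
$$

Applied given $X$, it yields $r_c^\top\epsilon/\sigma^2=\mathrm{div}_y\,r_c+O_p(\sqrt n)$. Dividing by $\|r_c\|$ proves (i).

For (ii), note that $y^\top\epsilon=n\sigma^2+O_p(\sqrt n)$. On each fold $F$, the prediction $\hat y_F$ is independent of $\epsilon_F$. Hence $\mathbb E(\hat y_F^\top\epsilon_F)^2=\sigma^2\mathbb E\|\hat y_F\|^2=O(n)$. Summing over folds proves (ii). ∎

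For the estimator (1), change $X_{-c}$ by a matrix $E$, and let $\hat b$ and $r_c$ change by $b'$ and $r'$. Monotonicity of the subdifferential of the penalty gives

$$
\|r'\|^2+n\lambda\|b'\|^2\le\langle b',E^\top r_c\rangle-\langle r',E\hat b\rangle .
$$

Therefore $\|r'\|^2\le\|E\hat b\|^2+\|E^\top r_c\|^2/(n\lambda)$. The optimality condition also gives $n\lambda\|\hat b\|\le\|X_{-c}\|_{\rm op}\|r_c\|$. Dividing by $\|r_c\|$, we may take $\Lambda_c=C(1+\|U_{-c}\|_{\rm op}/\sqrt n)$. Its fourth moment is bounded for Gaussian genotypes with $p=O(n)$.

## S.6 Proof of Theorem 4.1 and Corollary 4.2

**Part I: A comparison model.** Fix $c$ and drop its index. All densities, entropies and informations below are conditional on $X_{-c}$. Write $y=m+N$, where $m=U\theta$ and $N=X_{-c}\beta_{-c}+\epsilon$. These terms are independent, and $m\sim N(0,sI_n)$ given $\theta$.

Let $P$ be the true law of $(\theta,y,U)$. Under a second law $Q$, draw $\theta$ and $y$ independently from their true marginals, and set $U=\Gamma+r(y)\theta^\top$. The posterior under $Q$ is exactly $\Pi_c$. By the chain rule, $D_c=\mathbb E\,\mathrm{KL}(P_c\|\Pi_c)$ is at most $\mathrm{KL}(P\|Q)$.

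If $f_N$ and $f_y$ are the densities of $N$ and $y$, then

$$
\frac{dP}{dQ}=\frac{f_N(y-m)}{f_y(y)}\exp\big\{-r^\top m+s\|r\|^2/2\big\}.
$$

Consequently

$$
D_c\le\mathcal I(\sigma^2)-\mathbb E\,r^\top m+\tfrac12\mathbb E\,s\|r\|^2,\tag{S5}
$$

where $\mathcal I(\sigma^2)=I(m;y)$ is the entropy of $y$ minus that of $N$.

**Part II: Claim (i).** Let $J_0$ and $J_1$ be the Fisher informations of $N$ and $y$. Here $r=-\nabla\log f_y(y)$, so

$$
J_1=\mathbb E\|r\|^2=\mathbb E\,r^\top\epsilon/\sigma^2 .
$$

Given $s$, the vector $m-s\epsilon/\sigma^2$ is centered and independent of $(X_{-c},y)$. Thus $\mathbb E\,r^\top m=\mathbb E[s\,r^\top\epsilon]/\sigma^2$. Jensen's inequality gives $\mathbb E\|r\|^4\le\mathbb E\|\epsilon\|^4/\sigma^8\le3n^2/\sigma^4$. Replacing $s$ by $t$ and using Cauchy–Schwarz, we obtain

$$
-\mathbb E\,r^\top m+\tfrac12\mathbb E\,s\|r\|^2\le-\frac t2J_1+\frac{3\sqrt3}2\,\frac{n\omega}{\sigma^2}.
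$$

Next, $\mathcal I=I(s;y)+I(m;y\mid s)$. By (F6), the second term is at most $tJ_0/2$. For the first, comparison with $N(0,(\sigma^2+t)I_n)$ gives

$$
I(s;y)\le I(s;m+\epsilon)\le\frac n2\,\mathbb E\log\frac{\sigma^2+t}{\sigma^2+s}\le\frac{n\,\mathbb E(t-s)_+}{2\sigma^2}\le\frac{n\omega}{4\sigma^2}.
$$

By (F6) again, $\mathcal I'(\sigma^2)=(J_1-J_0)/2$. Hence (S5) gives

$$
D_c\le-t\,\mathcal I'(\sigma^2)+3n\omega/\sigma^2.
$$

We have $\mathcal I(b)\ge0$, and the capacity of the Gaussian channel gives $\mathcal I(a)\le nt/(2a)$. Integrating over $[a,b]$ and summing over $c$ proves (i).

**Part III: Claim (ii).** Now $N$ is Gaussian with covariance $V-tI\succeq\sigma^2I$, and $y$ has covariance $V$. Gaussian laws maximize entropy, so

$$
\mathcal I\le\tfrac12\,\mathbb E\log\det\{V(V-tI)^{-1}\}\le\tfrac t2\,\mathbb E\,\mathrm{tr}(V-tI)^{-1}.
$$

For $r=V^{-1}y$, direct calculation gives

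$$
\mathbb E\,r^\top m=t\,\mathbb E\,\mathrm{tr}V^{-1},\qquad \mathbb E\,s\|r\|^2=t\,\mathbb E\,\mathrm{tr}V^{-1}+\omega^2\,\mathbb E\,\mathrm{tr}V^{-2}.
$$

Since $\mathrm{tr}(V-tI)^{-1}-\mathrm{tr}V^{-1}\le nt/\sigma^4$, inequality (S5) yields $D_c\le n(t^2+\omega^2)/(2\sigma^4)$. ∎

**Proof of Corollary 4.2.** The excess error of any predictor equals its mean squared $\Sigma$-distance from the individual-level posterior mean.

For (ii), $\Pi_c$ is Gaussian, with covariance at most $(C_0/p)I$ in the coordinates $\theta_c$. Use its mean as the predictor and apply (F1).

For (i), $\Pi_c$ is a product over LD blocks. Let $P_B$ be the posterior of $\theta_B$ given $(X,y)$, and let $Q_B$ be its true posterior given the released statistics. Put $D_B=\mathbb E\,\mathrm{KL}(P_B\|Q_B)$. Relative entropy from a product law is at least the sum of the marginal relative entropies. Also, $Q_B$ minimizes the expected relative entropy among laws determined by the released statistics. Hence $\sum_BD_B\le D$.

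Let $\mathsf H_B^2=\int(\sqrt{dP_B}-\sqrt{dQ_B})^2$, which is at most $\min\{2,\mathrm{KL}(P_B\|Q_B)\}$. By Cauchy–Schwarz, the squared distance between the means of $P_B$ and $Q_B$ is at most

$$
2\big(\mathbb E_{P_B}\|\theta_B\|^2+\mathbb E_{Q_B}\|\theta_B\|^2\big)\,\mathsf H_B^2.
$$

Its expectation is at most $4(2D_B\,\mathbb E\|\theta_B\|^4)^{1/2}$. Summing over blocks and applying Cauchy–Schwarz once more gives

$$
\mathrm{Gap}\le4(2C_0D/p)^{1/2}\le6(C_0D/p)^{1/2}.\qquad∎
$$
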